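# Can a Fitted Sequential Simulator Answer What-If Questions? The Role of the Elementary Randomness

Claude

*Autonomous unpublished manuscript*

We ask whether a sequential simulator that matches the distribution of the data also predicts correctly what happens when the variance of its elementary randomness is changed. When latent coordinates are allowed, the answer depends on the distribution chosen for that randomness. For Gaussian or Student t randomness, an exact fit determines the first step of the what-if distribution and nothing else: every continuation is a limit of the answers given by exactly fitting simulators. For symmetric randomness with all moments but no exponential moment, the what-if distribution is identified whenever the true drift and volatility are functions of the observed past. Under mild regularity, its Wasserstein error is then at most a constant times the square root of the fitting error. The exponent is sharp, and the constant does not depend on the latent dimension. We also determine all distributions for which identification fails locally.

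CCS Concepts: • **Computing methodologies** → *Modeling and simulation*

Additional Key Words and Phrases: Sequential simulator, what-if analysis, Wasserstein training, identifiability

## 1 INTRODUCTION

A main reason to fit a structured simulator is that it can be run under conditions for which no data exist. Zhu, Liu and Zheng [13] propose a simulator in which neural networks supply the drift and volatility, some coordinates are latent, and the user chooses the distribution of the driving noise, called the elementary randomness. One use they suggest is to predict the effect of a 10% increase in variance. Their statistical theory controls the Wasserstein distance between simulated and real sequences at the variance present in the data.

We study the step from that guarantee to the what-if prediction. It raises three questions. Do two simulators with the same observed distribution give the same prediction? If not, how far apart can their predictions be? If so, does a small fitting error imply a small prediction error?

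The answers turn on the elementary randomness. The Gaussian and Student t distributions, which generate the synthetic data in [13], are as bad as possible. Each equals in distribution a bounded random affine image of itself, so a latent coordinate can pass off drift as noise. Distributions whose tails lie between exponential and polynomial admit no such disguise, and a single discriminator detects every attempt at one.

Non-identifiability caused by measure-preserving transformations of noise is known in independent component analysis [10] and in counterfactual inference with generative models [11]. There the output is an unrestricted function of the noise, so the choice of continuous noise distribution plays no role. In [13], fresh noise enters linearly and the coefficients are assumed bounded. We show that this structure restores identification for some distributions, and we compute the whole identified set for others.

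A second related literature concerns mixtures, since one step of the simulator is a location-scale mixture. [12] studies which supports make infinite Gaussian mixtures identifiable. [4] and [9] obtain square-root stability for mixtures with a bounded number of atoms, and [9] explains how the heat equation obstructs it in the Gaussian case. We use their idea of a second-order expansion. Our setting needs arbitrary mixing distributions, extra noise directions, and a bound that holds far from the truth. The choice of tails is suggested by [8] and [1], where nondegenerate fixed points of random affine equations with bounded coefficients are shown to have either exponential moments or at least polynomial tails. We prove an inequality that also covers approximate fixed points. To our knowledge, the variance what-if problem has not been studied in these literatures.

Section 2 sets up the model. Section 3 states the results and gives the main arguments. Section 4 provides examples, and Section 5 concludes. The appendices contain the remaining proofs.

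## 2 MODEL SETUP

A simulator $M$ starts from a deterministic state $X_0\in\mathbb R^d$ and follows

$$X_{k+1}=X_k+\mu_k(X_k)+\Sigma_k(X_k)\eta_{k+1},\qquad k=0,\dots,p-1, \tag{1}$$

where $p\ge2$. The vectors $\eta_k\in\mathbb R^{d'}$ are independent and have independent coordinates with distribution $\nu$. We write $X_k=(S_k,Y_k)$, where $S_k\in\mathbb R^{d_1}$ is observed and $Y_k$ is latent. The first $d_1$ rows of $\mu_k,\Sigma_k$ are denoted by $\mu_k^S,\Sigma_k^S$. All simulators being compared share $p$, $d_1$, $S_0$ and $\nu$, while $d$ and $d'$ may differ. The following is assumed throughout.

**Assumption 1.** *The functions $\mu_k,\Sigma_k$ are bounded and Lipschitz. The distribution $\nu$ has mean zero, variance one, and a bounded, continuous, strictly positive density $\varphi$.*

The condition on the coefficients is that of [13, Assumption 1]. Their dependence on $k$ can be removed by adding a latent clock. We write $\Phi$ for the distribution function of $\nu$, and $W$ for the 1-Wasserstein distance. We often use that weak convergence with bounded second moments implies convergence in $W$.

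Fix $\lambda>0$ with $\lambda\ne1$. Let $\pi_M$ be the distribution of $S_{1:p}=(S_1,\dots,S_p)$. The *what-if distribution* $\pi_M^\lambda$ is its distribution when every $\eta_k$ is replaced by $\lambda\eta_k$. Thus $\lambda^2=1.1$ is a 10% increase in variance.

We call $M'$ a *twin* of $M$ if $\pi_{M'}=\pi_M$. No amount of training data distinguishes twins. The *identified set* is

$$\mathcal I^\lambda(M)=\text{the $W$-closure of }\{\pi^\lambda_{M'}: M'\text{ is a twin of }M\}.$$

Borrowing a term from [5], we call a simulator $M^*$ *observation-driven* if, for every value of the noise,

$$\mu_k^S(X_k)=m_k(S_{1:k}),\qquad \Sigma_k^S(X_k)=(\sigma_k(S_{1:k}),\,0). \tag{2}$$

Here $\sigma_k$ is a $d_1\times d_1$ matrix, and $m_k,\sigma_k,\sigma_k^{-1}$ are bounded Borel functions. We call $M^*$ *regular* if $m_k$ and $\sigma_k$ are Lipschitz. Random walks, and local volatility and ARCH-type models with suitably capped coefficients, are examples. Another simulator is *$\delta$-close* to $M^*$ if it satisfies both equations in (2) up to an error $\delta$, for every $k$ and every value of its noise.

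## 3 STATISTICAL PROPERTIES

### 3.1 Formulation of Problem

A *self-representation* of $\nu$ is a bounded Lipschitz map $(b,a):\mathbb R\to\mathbb R^2$ with $b\not\equiv0$ such that

$$b(\zeta)+a(\zeta)\eta\sim\nu\qquad\text{for independent }\zeta,\eta\sim\nu. \tag{3}$$

A simulator can store $\zeta$ in a latent coordinate, and later use the left side of (3) in place of $\eta$. This preserves its distribution but can alter its response to $\lambda$. Taking second moments gives

$$\mathbb Ea(\zeta)^2=1-\mathbb Eb(\zeta)^2<1. \tag{4}$$

Two classes of distributions appear in the results.

- We call $\nu$ *Pearson IV* if $\varphi(x)\propto(1+y^2)^{-\kappa}e^{\beta\arctan y}$, where $y=(x-x_0)/s$. The case $\beta=0$ is the Student t family.
- We say that $\nu$ has *intermediate tails* if it is symmetric, all its moments are finite, and $\int e^{t|x|}\nu(dx)=\infty$ for every $t>0$.

We also put $\chi_\lambda=\int\varphi_\lambda^2/\varphi$, where $\varphi_\lambda(x)=\lambda^{-1}\varphi(x/\lambda)$.

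### 3.2 Main Theorems

**Theorem 3.1.** *Let $\nu$ be Gaussian, Pearson IV, or any other distribution with a self-representation. Let $M$ be a simulator such that $\Sigma_k^S(x)$ has rank $d_1$ for all $x$ and $k\ge1$. Then $\mathcal I^\lambda(M)$ consists of all distributions on $(\mathbb R^{d_1})^p$ that have a finite mean and the same first marginal as $\pi_M^\lambda$.*

**Theorem 3.2.** *Let $\nu$ have intermediate tails, and let $M^*$ be observation-driven.*

*(a) The identified set is $\mathcal I^\lambda(M^*)=\{\pi^\lambda_{M^*}\}$.*

*(b) Suppose that $M^*$ is regular and $\chi_\lambda<\infty$. For every $L$ and $d'$ there is a constant $C$ such that every simulator $M$ with noise dimension $d'$ and $|\mu_k^S|,|\Sigma_k^S|\le L$ satisfies*

$$W(\pi_M^\lambda,\pi_{M^*}^\lambda)\le C\,W(\pi_M,\pi_{M^*})^{1/2}. \tag{5}$$

*(c) Suppose that $M^*$ is regular and $\varphi$ has bounded variation. As $\epsilon\to0$, there are $O(\epsilon)$-close simulators with $d'=d_1+1$ whose fitting error is $O(\epsilon^2)$ and whose what-if error is at least $c\epsilon$, for some $c>0$.*

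The next theorem settles local identification for every $\nu$.

**Theorem 3.3.** *Let $M^*$ be observation-driven.*

*(a) If $\nu$ is Gaussian or Pearson IV, then for every $\delta>0$ some $\delta$-close twin has a different what-if distribution. One extra latent coordinate and $d'=d_1+1$ suffice.*

*(b) Otherwise, for every $d'$ there is $\delta>0$ such that all $\delta$-close twins with noise dimension $d'$ have what-if distribution $\pi^\lambda_{M^*}$. If $M^*$ is regular and $\chi_\lambda<\infty$, then (5) holds for all $\delta$-close simulators with that noise dimension.*

For a scalar series, the restriction to observation-driven models is necessary.

**Proposition 3.4.** *Let $d_1=1$ and $\Sigma_k^S=(s_k,0,\dots,0)$ with $\inf s_k>0$. For every $\nu$, if $\mathcal I^\lambda(M)$ is a single point, then $M$ is observation-driven.*

These results have the following implications.

- Under Theorem 3.1, no estimator of the what-if distribution is consistent at all twins of $M$. Using neural networks does not help. The coefficients of a twin are locally uniform limits of uniformly bounded ReLU networks, and both its distributions converge along such an approximation.
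- Inequality (5) is deterministic. Any training method that stays in the stated class and has expected fitting error $\rho_n$ has expected what-if error at most $C\sqrt{\rho_n}$, however the training sequences are correlated. The constant depends on neither the latent dimension nor the Lipschitz constants of the fitted simulator.
- With intermediate tails, a simulator as in Proposition 3.4 has an identified what-if distribution if and only if it is observation-driven.

### 3.3 Analysis

**3.3.1 Three Lemmas.** The lemmas below are proved in Appendices A, B and C, respectively.

**Lemma 3.5.** *If $\nu$ is Gaussian or Pearson IV, then for every $\delta\in(0,1)$ it has a self-representation with $|b|\le\delta$ and $|a-1|\le\delta$.*

The second lemma produces noise that has exactly the right distribution at the fitted variance, and nearly any prescribed distribution at the new one.

**Lemma 3.6.** *Let $r\ge0$ and $\xi\sim\nu^{\otimes r}$. Let $\tau\in\mathbb R^J$ be a finitely valued random vector defined jointly with $\xi$. There are integers $N_i\ge J$ and Lipschitz maps $T_i:\mathbb R^r\times\mathbb R^{N_i}\to\mathbb R^J$, each equal to $(x,z)\mapsto z_{1:J}$ outside a compact set, such that for independent $\zeta\sim\nu^{\otimes N_i}$,*

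$$(\xi,T_i(\xi,\zeta))\sim\nu^{\otimes(r+J)},\qquad (\xi,T_i(\lambda\xi,\lambda\zeta))\Rightarrow(\xi,\tau)\quad\text{as }i\to\infty.$$

The third lemma supplies the discriminator. By adding unused noise coordinates, we may assume $d'\ge d_1$. For $\theta=(B,A)\in\mathbb R^{d_1}\times\mathbb R^{d_1\times d'}$ and $\eta\sim\nu^{\otimes d'}$, define

$$Uf(\theta)=\mathbb Ef(B+A\eta)-\int f\,d\nu^{\otimes d_1}.$$

**Lemma 3.7.** *In each of the following cases there is $f\in C_c^\infty(\mathbb R^{d_1})$ such that*

$$Uf(\theta)\ge\operatorname{dist}(\theta,Z)^2\qquad\text{for all }\theta\in K. \tag{6}$$

*(a) $\nu$ has intermediate tails. The set $Z$ consists of the points $(0,\Pi)$ for which $\Pi$ selects $d_1$ distinct coordinates with arbitrary signs. The set $K$ is any closed ball with $Z$ in its interior.*

*(b) $\nu$ is neither Gaussian nor Pearson IV, $Z=\{(0,(I,0))\}$, and $K$ is a sufficiently small closed ball around this point.*

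In both cases, $\Pi\eta\sim\nu^{\otimes d_1}$ for every $(0,\Pi)\in Z$.

**3.3.2 Proof of Theorem 3.1.** Since $X_0$ is deterministic, the what-if value of $S_1$ is $\mathbb ES_1+\lambda(S_1-\mathbb ES_1)$. All twins therefore give the same first marginal.

Conversely, let $Q$ have this marginal and a finite mean. Write the observed path of $M$ as $\Gamma(\eta_1,\dots,\eta_p)$. The map $\Gamma$ is continuous and has at most linear growth. Couple $s\sim Q$ with $\eta_1$ so that $s_1$ is the first observation produced by $\lambda\eta_1$. By the rank condition, we can use pseudoinverses to solve successively for $e=(e_2,\dots,e_p)$ such that $\Gamma(\lambda\eta_1,e)=s$.

Replace $e$ by $e\mathbf 1\{|e|\le R\}$, and then round it to a fine grid. By dominated convergence, this changes the path arbitrarily little in $L^1$. It thus suffices to approximate the distribution of $\Gamma(\lambda\eta_1,e)$ when $e$ is finitely valued.

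Take a self-representation, using Lemma 3.5 if needed, and put $g_t(x)=b(t)+a(t)x$. For $t\in\mathbb R^n$, write

$$g_{t_1}\circ\cdots\circ g_{t_n}(x)=B_n(t)+A_n(t)x.$$

The functions $B_n,A_n$ are bounded and Lipschitz. For $\zeta\sim\nu^{\otimes n}$, iterating (3) gives $B_n(\zeta)+A_n(\zeta)\eta\sim\nu$, while (4) gives $\mathbb EA_n(\zeta)^2\to0$. Hence $(B_n(\zeta),A_n(\zeta))\Rightarrow\nu\otimes\delta_0$. Since $\nu$ has full support, for each $x\in\mathbb R$ there are $t_n(x)\in\mathbb R^n$ with

$$(B_n,A_n)(t_n(x))\to(x,0). \tag{7}$$

Fix $n$, and apply Lemma 3.6 with $\xi=\eta_1$ and $\tau=(t_n(e_{kj}))_{2\le k\le p,\,j\le d'}$. We modify $M$ as follows. At the first step, the new simulator also draws $\zeta\sim\nu^{\otimes N_i}$ and stores $(\eta_1,\zeta)$ in new latent coordinates, which then stay constant. Let $T^{kj}\in\mathbb R^n$ be the $(k,j)$ block of $T_i$, evaluated at these coordinates. At each step $k\ge2$, the simulator uses

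$$B_n(T^{kj})+A_n(T^{kj})\eta_{kj} \tag{8}$$

in place of $\eta_{kj}$.

This update has the form (1), with bounded Lipschitz coefficients. At the fitted variance, the variables (8) are independent of one another and of $\eta_1$, and each has distribution $\nu$. The new simulator is therefore a twin.

As $i\to\infty$, its what-if distribution converges in $W$ to that of $\Gamma$ evaluated at $\lambda\eta_1$ and at the variables

$$B_n(t_n(e_{kj}))+\lambda A_n(t_n(e_{kj}))\eta_{kj}.$$

By (7), these variables tend to $e_{kj}$ in $L^2$ as $n\to\infty$. ∎

**3.3.3 Proof of Theorems 3.2(a), 3.2(b) and 3.3(b).** For a path $s$, define the residuals

$$R_{k+1}(s)=\sigma_k(s_{1:k})^{-1}\big(s_{k+1}-s_k-m_k(s_{1:k})\big).$$

Under $M^*$, each residual has distribution $\nu^{\otimes d_1}$. Under $M$, we have $R_{k+1}=B_k+A_k\eta_{k+1}$, where

$$\theta_k=(B_k,A_k)=\sigma_k(S_{1:k})^{-1}\big(\mu_k^S(X_k)-m_k(S_{1:k}),\ \Sigma_k^S(X_k)\big)$$

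is a function of $\eta_1,\dots,\eta_k$. The bound on the coefficients, or $\delta$-closeness, places $\theta_k$ in a ball $K$ to which Lemma 3.7 applies. With $F=\sum_kf\circ R_{k+1}$, conditioning on the past gives

$$\sum_k\mathbb E\operatorname{dist}(\theta_k,Z)^2\le\int F\,d\pi_M-\int F\,d\pi_{M^*}. \tag{9}$$

Now run $M$ with noise $\lambda\eta$, and let $\theta_k^\lambda$ be the resulting coefficients. Let $(0,\Pi_k)$ be a nearest point of $Z$ to $\theta_k^\lambda$, with ties broken in a fixed order. Because $\Pi_k$ depends only on the past, the vectors $\xi_{k+1}=\Pi_k\eta_{k+1}$ are independent with distribution $\nu^{\otimes d_1}$. The recursion

$$S^*_{k+1}=S_k^*+m_k(S^*_{1:k})+\lambda\sigma_k(S^*_{1:k})\xi_{k+1}$$

therefore generates $\pi^\lambda_{M^*}$. The what-if path of $M$ satisfies

$$S_{k+1}=S_k+m_k(S_{1:k})+\sigma_k(S_{1:k})\big(B_k^\lambda+\lambda A_k^\lambda\eta_{k+1}\big).$$

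If $M$ is a twin, (9) shows that $\theta_k\in Z$ almost surely. The scaled and unscaled noise distributions have the same null sets, so $\theta_k^\lambda\in Z$ almost surely. Hence $S=S^*$, which proves the identification statements.

Suppose next that $M^*$ is regular. Then $|\nabla R_{k+1}|\le C(1+|R_{k+1}|)$ almost everywhere. Since $f$ has compact support, $F$ is Lipschitz, and the right side of (9) is at most $CW(\pi_M,\pi_{M^*})$. A change of measure and the Cauchy–Schwarz inequality give

$$\mathbb E\operatorname{dist}(\theta_k^\lambda,Z)\le\chi_\lambda^{kd'/2}\big(\mathbb E\operatorname{dist}(\theta_k,Z)^2\big)^{1/2}\le CW(\pi_M,\pi_{M^*})^{1/2}.$$

Subtracting the two recursions, and using the independence of $\eta_{k+1}$ from the past, we obtain

$$\mathbb E|S_{k+1}-S^*_{k+1}|\le C\sum_{j\le k}\mathbb E|S_j-S_j^*|+C\,\mathbb E\operatorname{dist}(\theta^\lambda_k,Z).$$

Induction on $k$ proves (5). ∎

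**3.3.4 Proof of Theorems 3.2(c) and 3.3(a).** By (2), we may set all noise coordinates of $M^*$ beyond the first $d_1$ to zero. We then add one noise coordinate, and store its first value $\zeta$ in a new latent coordinate.

For Theorem 3.2(c), put $g(x)=\min(|x|,1)-\mathbb E\min(|\zeta|,1)$. Then $\mathbb Eg(\zeta)=0\ne\mathbb Eg(\lambda\zeta)$. Replace $\eta_{p,1}$ by $\eta_{p,1}+\epsilon g(\zeta)$. Since $\sigma_{p-1}$ is bounded, the fitting error is at most a constant times

$$\int\big|\mathbb E\Phi(x-\epsilon g(\zeta))-\Phi(x)\big|\,dx\le\tfrac12\epsilon^2\,\mathbb Eg(\zeta)^2\,V(\varphi),$$

where $V(\varphi)$ is the total variation of $\varphi$. Choose $f\in C_c^\infty$ with $\mathbb E\partial_1f(\lambda\xi)\neq0$, where $\xi\sim\nu^{\otimes d_1}$. The what-if mean of the Lipschitz function $f\circ R_p$ changes by

$$\epsilon\,\mathbb Eg(\lambda\zeta)\,\mathbb E\partial_1f(\lambda\xi)+O(\epsilon^2),$$

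which gives the lower bound.

For Theorem 3.3(a), we construct Lipschitz maps $h_i$, each equal to the identity outside a compact set, such that

$$h_i(\zeta)\sim\nu,\qquad h_i(\lambda\zeta)\Rightarrow\nu. \tag{10}$$

In the coordinate $\Phi(x)$, let $h_i$ be the identity outside $[1/i,1-1/i]$. On this interval, let it be a continuous zigzag with an odd number of linear branches of equal length, each mapping onto the whole interval. This preserves Lebesgue measure. As the number of branches grows, the image of any continuous density on the interval tends to a constant, by Riemann sums. Taking enough branches gives (10).

Now take $(b,a)$ from Lemma 3.5, and replace $\eta_{2,1}$ by $b(h_i(\zeta))+a(h_i(\zeta))\eta_{2,1}$. This is a twin, as close to $M^*$ as we wish. By (4) and (10), the what-if second moment of the first coordinate of $R_2$ tends to

$$\lambda^2-(\lambda^2-1)\,\mathbb Eb(\zeta)^2. \tag{11}$$

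Under $M^*$ this moment is $\lambda^2$. The two what-if distributions therefore differ for large $i$. ∎

## 4 EXAMPLES

### 4.1 Gaussian Random Walk

Let $\eta$ be standard normal, and let $z$ be independent of it with density $z^2e^{-z^2/2}/\sqrt{2\pi}$. Appendix A shows that, for $0<\delta<1$,

$$\delta ze^{-z^2/2}+\sqrt{1-\delta^2e^{-z^2}}\;\eta\sim N(0,1). \tag{12}$$

The first term has second moment $\delta^2/3^{3/2}$. Take $\delta$ near one and $\lambda^2=1.1$. By (11), a simulator with one latent coordinate reproduces a Gaussian random walk exactly, yet predicts that the variance of its second increment rises by about 8.1% instead of 10%. With more latent coordinates, Theorem 3.1 allows it to predict an almost flat path or an almost certain crash.

### 4.2 Elementary Randomness with Intermediate Tails

Let $\nu$ be the distribution of $c\sinh(\kappa G)$, where $G$ is standard normal, $\kappa>0$, and $c$ normalizes the variance. This is the symmetric Johnson $S_U$ distribution, with density proportional to

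$$(1+y^2)^{-1/2}\exp\{-\operatorname{arsinh}^2(y)/(2\kappa^2)\},\qquad y=x/c.$$

It has intermediate tails. The ratio $\varphi_\lambda/\varphi$ grows at most polynomially, so $\chi_\lambda<\infty$ for every $\lambda$, and Theorem 3.2 applies in full. As $\kappa\to0$, this distribution tends to the Gaussian. An arbitrarily small change of elementary randomness thus shrinks the identified set of a random walk to one point, although the constant in (5) depends on $\kappa$.

### 4.3 Unobserved Time Steps

The framework of [13] also permits unobserved time steps. The twins in Theorem 3.1 remain twins under any such scheme. The positive results, however, do not extend to unobserved steps. Suppose that only $S_2=\eta_1+\eta_2$ is recorded. With $h_i$ from (10), add the bounded drift $h_i(S_1)-S_1$ at the second step. This preserves the distribution of $S_2$, but its what-if distribution tends to that of $\eta_1+\lambda\eta_2$. Identification then fails for every $\nu$.

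## 5 CONCLUSION

The elementary randomness of a sequential simulator acts as an identifying assumption. With Gaussian or Student t randomness and unrestricted latent and noise dimensions, the data place no restriction on the response to a variance change after the first step. With intermediate tails, every step observed, and observation-driven data, the response is identified, and under mild regularity the fitting error controls the what-if error with the sharp exponent $1/2$. Local identification fails exactly for the Gaussian and Pearson IV distributions. We have not classified all distributions for which identification holds globally.

## APPENDICES

## A PROOF OF LEMMA 3.5

### A.1 The Gaussian Case

Identity (12) is a form of the mean value formula for the heat equation [6]. We verify it directly. Let $H_n$ be the Hermite polynomials defined by $e^{wz-w^2/2}=\sum_nH_n(z)w^n/n!$. Taking $w=it\delta e^{-z^2/2}$, the characteristic function of the left side of (12) is

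$$e^{-t^2/2}\sum_{n\ge0}\frac{(it\delta)^n}{n!\sqrt{2\pi}}\int z^2H_n(z)e^{-(n+1)z^2/2}\,dz.$$

The interchange of sum and integral is valid because $e^{|wz|+|w|^2/2}$ is bounded in $z$. For $G\sim N(0,v)$ and constant $w$,

$$\mathbb E[G^2e^{wG-w^2/2}]=(v+v^2w^2)e^{-(1-v)w^2/2}.$$

The odd coefficients of this series vanish. For even $n\ge2$, the coefficient of $w^n$ is a multiple of $(n+1)v-1$. Taking $v=1/(n+1)$ shows that every integral with $n\ge1$ vanishes, which proves (12).

It remains to generate the coefficients by a Lipschitz map. For $t>0$, define $z(t)>0$ by

$$\int_0^{z(t)}y^2\varphi(y)\,dy=1-\Phi(t),$$

and put $z(-t)=-z(t)$. Then $z(\zeta)$ has the required density. Let $(b,a)(t)$ be the two coefficients in (12) evaluated at $z(t)$, extended continuously by $(b,a)(0)=(0,1)$.

The derivatives of the coefficients in $z$ are bounded by $C(1+z^2)\varphi(z)$. For $t>0$, we have $z'(t)=-\varphi(t)/(z^2\varphi(z))$ and $z^3\ge1-\Phi(t)$. Therefore

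$$|(b,a)'(t)|\le C\varphi(t)\big(1+(1-\Phi(t))^{-2/3}\big),$$

which is bounded. The case $t<0$ follows by symmetry.

### A.2 The Pearson IV Case

Here $(q\varphi)'=\ell\varphi$, where $q(x)=s^2+(x-x_0)^2=q_0+q_1x+q_2x^2$ and $\ell(x)=\ell_0+\ell_1x$ is affine. Thus $\mathbb E[q(\eta)g''(\eta)+\ell(\eta)g'(\eta)]=0$ for $g\in C_c^\infty(\mathbb R)$. Apply this to $g(x)=f(b+ax)$, where $f\in C_c^\infty(\mathbb R)$. The function $u(b,a)=\mathbb Ef(b+a\eta)$ then satisfies

$$q_0u_{bb}+q_1u_{ab}+q_2u_{aa}+a^{-1}(\ell_0u_b+\ell_1u_a)=0,\qquad a>0.$$

This equation is elliptic because $q_1^2<4q_0q_2$. It reflects the known description of these distributions as hitting distributions in the half-plane [2].

Consider the disc of radius $\delta$ around $(0,1)$, on which the coefficients are smooth. We have $u(0,1)=\int u\,d\mathfrak h$, where the harmonic measure $\mathfrak h$ is a probability measure on the boundary circle that does not depend on $f$. Hence $b+a\eta\sim\nu$ when $(b,a)\sim\mathfrak h$.

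The density of $\mathfrak h$ is the inward conormal derivative of the Green function. It is continuous, and it is strictly positive by Hopf's boundary lemma [7, Lemma 3.4]. The quantile function $\vartheta$ of the polar angle under $\mathfrak h$ is therefore Lipschitz. The required map is

$$(b,a)(t)=\big(\delta\cos\vartheta(\Phi(t)),\ 1+\delta\sin\vartheta(\Phi(t))\big).\qquad∎$$

## B PROOF OF LEMMA 3.6

We apply $\Phi$ to every coordinate, so that unscaled noise is uniform on a cube. Write $u=\Phi(\lambda\xi)$ and $v=\Phi(\lambda\zeta)$. These vectors are independent and have densities. Let $w_1,\dots,w_m$ be the values of $\Phi(\tau)$, and fix $\epsilon>0$.

### B.1 A Permutation of Cells

Choose disjoint congruent dyadic cubes $V_l\subset(0,1)^J$ of diameter less than $\epsilon$, with $w_l\in\overline{V_l}$. Since $\lambda\ne1$, the coordinates of $v$ are not uniform. By the law of large numbers, for large $N\ge\max(J,2)$ there is $G\subset(0,1)^N$ with

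$$\operatorname{vol}(G)<\operatorname{vol}(V_1),\qquad \mathbb P(v\in G)>1-\epsilon.$$

We may take $G$ to be a finite union of dyadic cubes. Choose a dyadic grid whose cells have diameter less than $\epsilon$, for which $G$ and the $V_l$ are unions of cells, and on which $v$ falls in each cell with probability less than $\epsilon/m$.

For each cell $D$ of $(0,1)^r$, divide the cells of $G$ into groups $G_{D,l}$ such that

$$\sum_l\big|\mathbb P(v\in G_{D,l})-\mathbb P(\Phi(\tau)=w_l\mid u\in D)\big|\le3\epsilon.$$

By the volume bound, some permutation of the cells of $(0,1)^N$ sends every $G_{D,l}$ into $V_l\times(0,1)^{N-J}$. Apply it to $v$ when $u\in D$. The joint distribution of $u$ and the first $J$ resulting coordinates is then within $O(\epsilon)$ of that of $(u,\Phi(\tau))$ in Prokhorov distance.

### B.2 Lipschitz Realization

We use the classical approximation of permutations by measure-preserving deformations; see [3]. Each permutation is a product of transpositions of adjacent cells. After an affine change of coordinates, the product of $D$ and two adjacent cells is $[-1,1]^2\times R$, where $R$ is a box containing the $u$-coordinates. The two cells correspond to $y_1<0$ and $y_1>0$.

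Write $y=\rho\,c(\vartheta)$, where $\rho=|y|_\infty$ and $c$ traverses the boundary of the square at constant speed with period $2\pi$. The area element is a constant times $\rho\,d\rho\,d\vartheta$. Let $\psi$ be a Lipschitz function of $\rho$ and the coordinates in $R$. Choose it to vanish near the boundary of $[-1,1]^2\times R$ and to equal one outside a set of small volume.

The map $\vartheta\mapsto\vartheta+\pi\psi$, extended by the identity, is Lipschitz, preserves volume and fixes $u$. Where $\psi=1$ it sends $y$ to $-y$, and so exchanges the two cells.

Composing these maps gives a volume-preserving Lipschitz bijection $\Psi$ that fixes $u$ and is the identity near the boundary of the cube. It realizes all the permutations outside a set of arbitrarily small volume. By absolute continuity, that set can be given probability less than $\epsilon$ under $(u,v)$.

The map $\Phi^{-1}\circ\Psi\circ\Phi$ is locally Lipschitz and is the identity outside a compact set, so it is Lipschitz. Let $T_i$ consist of its coordinates $r+1,\dots,r+J$, with $\epsilon=1/i$. ∎

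## C PROOF OF LEMMA 3.7

For every test function used below, $Uf$ is $C^2$ and vanishes on $Z$. By compactness, a multiple of $f$ satisfies (6) if and only if

$$\nabla Uf=0\ \text{ and }\ \nabla^2Uf\succ0\ \text{ on }Z,\qquad Uf>0\ \text{ on }K\setminus Z. \tag{13}$$

We first find such a function without requiring compact support. In C.1 and C.2, we treat case (a) with $d_1=1$. We write $\theta=(b,a)$ and work on $|\theta|\le L$, where $L\ge2$.

### C.1 Selection of a Moment

Let $\nu_k$ be the $k$th moment of $\nu$, and put $c_k=\nu_k/k!$. For even $n$, symmetry gives

$$\frac{\mathbb E(b+a\cdot\eta)^n}{\nu_n}=\frac1{c_n}\sum\frac{b^{k_0}}{k_0!}\prod_{j=1}^{d'}c_{k_j}a_j^{k_j}=\sum_ja_j^n+\mathcal E_n(\theta). \tag{14}$$

The middle sum runs over even $k_0,\dots,k_{d'}$ with total $n$. The remainder $\mathcal E_n$ is nonnegative. Put

$$\psi(\theta)=b^2+\sum_{i<j}a_i^2a_j^2,\qquad \bar a=\max(1,|a|_\infty).$$

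We claim that, along a subsequence of even $n$,

$$\mathcal E_n(\theta)\le\epsilon_n\,\psi(\theta)\,\bar a^{\,n},\qquad\epsilon_n\to0. \tag{15}$$

Since $\nu$ has no exponential moment, the numbers $\rho_k=(k^2c_k)^{1/k}$, for even $k\ge2$, are unbounded. Take the indices $n$ at which $\rho_n=\max_{k\le n}\rho_k$. Along them, $\rho_n\to\infty$. Set $w_0=1$ and

$$w_k=\max(c_k,L^k/k!)\,\rho_n^{-k}\qquad\text{for even }2\le k\le n.$$

Once $\rho_n\ge2L$, we have $w_k\le k^{-2}$. Each $w_k$ with $k\ge2$ tends to zero as $n\to\infty$, so $s_n=\sum_{k\ge2}w_k\to0$.

Every monomial in $\mathcal E_n$ contains a factor $b^2$ or a factor $a_i^2a_j^2$ with $i\ne j$. It is therefore at most $\psi L^{k_0}\bar a^n$. Since $c_n^{-1}=n^2\rho_n^{-n}$, the corresponding term is at most $\psi\bar a^nn^2\prod_jw_{k_j}$.

The term with $k_0=n$ is directly bounded by $\psi\bar a^nn^2/n!$. In every other term, the largest index is at least $n/(d'+1)$, and the remaining indices are not all zero. Summing over the position of the largest index and over the remaining indices proves (15), with

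$$\epsilon_n=n^2/n!+(d'+1)^3\big((1+s_n)^{d'}-1\big).$$

### C.2 A Polynomial Discriminator

Take $n\ge4$ in this subsequence, and define

$$v=b^2+|a|^2,\qquad P_n=b^2+\sum_ja_j^2(1-a_j^{n-2})^2,\qquad D_n=P_n+(v-1)^2.$$

Constants below do not depend on $n$. The function $D_4$ vanishes exactly on $Z$ and has positive definite Hessian there. The function $\psi$ vanishes to second order on $Z$. Consequently,

$$D_n\ge D_4\ge c\operatorname{dist}(\theta,Z)^2\ge c'\psi.$$

If $\bar a^{n-2}\le2$, then $\bar a^n\le4$. Otherwise $P_n\ge\bar a^n/2$, while $\psi$ is bounded. In either case, (15) gives

$$\mathcal E_n\le C\epsilon_nD_n. \tag{16}$$

Let $f_1(x)=x^2-2x^n/\nu_n+x^{2n-2}/\nu_{2n-2}$. By (14),

$$Uf_1=P_n-2\mathcal E_n+\mathcal E_{2n-2}\ge P_n-2\mathcal E_n.$$

Next put $\kappa_4=\nu_4-3$, $\gamma=2/(n-2)$, and

$$f_2(x)=x^4-6x^2-\kappa_4\big((1-\gamma)x^2+\gamma x^n/\nu_n\big).$$

Expanding the fourth moment gives

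$$Uf_2=3(v-1)^2-2b^4-\kappa_4\Big[(1-\gamma)b^2+\gamma\mathcal E_n+\sum_j\big((1-\gamma)a_j^2+\gamma a_j^n-a_j^4\big)\Big].$$

For $y\ge0$, the weighted harmonic, geometric and arithmetic mean inequalities yield

$$0\le1-\gamma+\gamma y-y^\gamma\le\frac{\gamma(1-\gamma)(1-y)^2}{\gamma+(1-\gamma)y}\le(1-y)^2.$$

Taking $y=a_j^{n-2}$, we obtain

$$Uf_2\ge3(v-1)^2-C_0(P_n+\mathcal E_n),\qquad C_0=2L^2+|\kappa_4|.$$

Let $f=(C_0+1)f_1+f_2$. By (16), for large $n$ in the subsequence,

$$Uf\ge D_n-(3C_0+2)\mathcal E_n\ge\tfrac12D_n\ge\tfrac c2\operatorname{dist}(\theta,Z)^2.$$

### C.3 Several Observed Coordinates

For general $d_1$ in case (a), take

$$F(x)=\sum_if(x_i)+\epsilon\sum_{i<j}(x_i^2-1)(x_j^2-1).$$

Let $Z'\supset Z$ be defined like $Z$, but allowing repeated coordinates. The image under $U$ of the first sum is at least $c\operatorname{dist}(\theta,Z')^2$.

The image of the second sum vanishes on $Z$ together with its gradient, by independence and the identities $\int x\,d\nu=\int(x^2-1)\,d\nu=0$. On $Z'\setminus Z$ it is at least $\nu_4-1>0$. Thus $F$ satisfies (13) for small $\epsilon>0$.

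### C.4 The Local Case

For $f\in C_c^\infty(\mathbb R)$ and $\eta\sim\nu$, let

$$H(f)=\mathbb E\left[f''(\eta)\begin{pmatrix}1&\eta\\ \eta&\eta^2\end{pmatrix}\right].$$

Suppose that some $f$ satisfies $\mathbb Ef'(\eta)=\mathbb E\eta f'(\eta)=0$ and $H(f)\succ0$. Put $F(x)=\sum_if(x_i)$. At $(0,(I,0))$, the gradient of $UF$ vanishes. Its Hessian is block diagonal, with blocks $H(f)$ and scalars $\mathbb Ef''(\eta)>0$. Hence (13) holds on a small ball.

Suppose instead that no such $f$ exists. The linear space

$$\{H(f):\mathbb Ef'(\eta)=\mathbb E\eta f'(\eta)=0\}$$

then misses the positive definite cone. By separation, it is orthogonal to a nonzero positive semidefinite matrix. There are therefore a nonzero polynomial $q\ge0$ of degree at most two and an affine function $\ell$ such that

$$\mathbb E[q(\eta)f''(\eta)+\ell(\eta)f'(\eta)]=0\qquad\text{for all }f\in C_c^\infty(\mathbb R).$$

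Thus $(q\varphi)'-\ell\varphi$ is a constant in the sense of distributions. Its pairing with $\varrho(x/n)$, for a smooth cutoff $\varrho$, stays bounded as $n\to\infty$, so the constant is zero. On any interval where $q>0$, it follows that $q\varphi\propto\exp\int\ell/q$. There are three possibilities.

- If $q$ is constant, then $\nu$ is Gaussian.
- If $q$ is quadratic without real roots, then $\nu$ is Pearson IV.
- If $q$ has a double root $x_0$, then $\varphi(x)\propto(x-x_0)^\alpha e^{\beta/(x-x_0)}$ for $x>x_0$. A finite positive limit at $x_0$ forces $\alpha=\beta=0$, which contradicts integrability.

All three are excluded in case (b).

### C.5 Truncation

Let $F$ be the function from C.3 or C.4. Put $F_n(x)=F(x)\varrho(x/n)$, where $\varrho\in C_c^\infty$ equals one near the origin. By dominated convergence, $UF_n\to UF$ in $C^2(K)$. This uses all moments in case (a), and only the variance in case (b).

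Let $\mathcal Gf=(\nabla Uf(z))_{z\in Z}$. The space $\mathcal G(C_c^\infty)$ is finite-dimensional, so $\mathcal G$ has a linear right inverse $\mathcal R$ on it, with values in $C_c^\infty$. Since $\mathcal GF_n\to\mathcal GF=0$, the functions $\tilde F_n=F_n-\mathcal R\mathcal GF_n$ satisfy

$$\mathcal G\tilde F_n=0,\qquad U\tilde F_n\to UF\ \text{ in }C^2(K).$$

They have compact support and satisfy (13) for large $n$. ∎

## D PROOF OF PROPOSITION 3.4

Write $\eta_k=(\xi_k,\omega_k)\in\mathbb R\times\mathbb R^J$ and $S_{1:p}=\Gamma(\xi,\omega)$. For fixed $\omega$, the map $\Gamma(\cdot,\omega)$ is a triangular homeomorphism, increasing in each diagonal variable. We first show that $\Gamma$ does not depend on $\omega$. We may assume $J\ge1$.

Fix $w=(w_1,\dots,w_p)$. For each $k$, take a map $T^k$ from Lemma 3.6 with $r=0$ and $\tau=w_k$. Run $M$ with $\omega_k=T^k(\zeta_k)$, where $\zeta_k$ is fresh noise. To put this process in the form (1), define $\hat X_0=X_0$ and

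$$\hat X_{k+1}=X_k+\mu_k(X_k)+\Sigma_k(X_k)(\xi_{k+1},\zeta_{k+1,1:J}).$$

Then

$$X_{k+1}-\hat X_{k+1}=\Sigma_k(X_k)\big(0,\ T^{k+1}(\zeta_{k+1})-\zeta_{k+1,1:J}\big).$$

By induction, $X_k-\hat X_k$ is a bounded Lipschitz function of $(\hat X_{1:k},\zeta_{1:k})$, and its observed coordinate is zero. Hence $\hat X_k$, together with stored copies of these variables, is a simulator and a twin of $M$.

Along the sequences in Lemma 3.6, the what-if distribution of this twin tends to that of $\Gamma(\lambda\xi,w)$. If $\mathcal I^\lambda(M)$ is a single point, these limits agree for all $w$. An increasing triangular map is determined almost everywhere by its source and target distributions, through successive conditional quantiles. By continuity, $\Gamma$ does not depend on $\omega$.

It follows that $\xi_{1:k}$ is a continuous function of $S_{1:k}$. The quantities $\mu_k^S(X_k)$ and $s_k(X_k)$ are the intercept and slope of $S_{k+1}-S_k$ as a function of $\xi_{k+1}$. They are therefore functions of $\xi_{1:k}$, and hence of $S_{1:k}$. This is (2). ∎
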